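\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Haar}{\mathrm{Haar}}
\DeclareMathOperator{\supp}{supp}

\title[Analytic Dependence without Proximality]{Spectral Gaps and the Limits of Analytic Dependence for Non-Proximal Random Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

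\begin{abstract}
We study products of i.i.d.\ random matrices whose law is supported in a compact set $S\subset GL(d,\R)$. The Lyapunov moments and the projective stationary measure are known to be analytic, in total variation, at every strongly irreducible and proximal law. We show that proximality cannot be omitted if $d=2$ or $d\geq4$, even for the top Lyapunov exponent and finite $S$. For $d=3$ it can be omitted if and only if the spectral gap conjecture for $SO(3)$ holds. When $S$ is a compact neighbourhood of $O(d)$, we prove that the radius of analyticity of each Lyapunov moment, and of the stationary measure, at a law on $O(d)$ is comparable to the spectral gap of that law on $L^2$ of the projective space.
\end{abstract}
\maketitle

\section{Introduction}

Let $A^n_\omega$ be the product of $n$ independent matrices in $GL(d,\R)$, $d\geq2$, drawn from a law $\mu$ on a compact set $S$. Its norm grows at the exponential rate
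\[ \lambda_\mu=\lim_{n\to\infty}\frac1n\E_\mu[\ln\|A^n_\omega\|], \]
the top Lyapunov exponent. The fluctuations of $\ln\|A^n_\omega\|$ are described by the asymptotic variance and the higher Lyapunov moments. This paper concerns the hypotheses under which these quantities are analytic functions of $\mu$.

The exponent is continuous at irreducible laws, by Furstenberg and Kifer \cite{FK}. It is continuous at all laws if the supports are also required to converge, by Avila, Eskin and Viana \cite{AEV}. With neither condition it can jump \cite{Kifer}. Peres \cite{Peres} proved that a simple top exponent of finitely many matrices is analytic in their positive weights, and Thiam \cite{Thiam} has given quantitative versions. Amorim, Dur\~aes and Melo \cite{ADM} proved analyticity in total variation when the top exponent is simple and the law is quasi-irreducible or has full support in $S$. Chalhoub, Goverse, Lamb and Rasmussen \cite{CGLR} then showed that the Lyapunov moment function, all the Lyapunov moments and the stationary measure are analytic at every strongly irreducible and proximal law.

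These analyticity results rest on contraction in the projective space. At the opposite extreme, where all Lyapunov exponents coincide, Liu and Viana \cite{LV} proved that $\lambda_\mu$ is pointwise log-H\"older at semisimple laws and pointwise Lipschitz at conformal laws, in the Wasserstein distance. As strong irreducibility alone already gives continuity, it is natural to ask whether the theorem of \cite{CGLR} needs proximality.

We show that the answer depends on the dimension. If $d=2$ or $d\geq4$, there is a finite set $S$ carrying a strongly irreducible law at which $\lambda_\mu$ is not analytic. If $d=3$, the theorem of \cite{CGLR} without proximality is \emph{equivalent} to the spectral gap conjecture for $SO(3)$. This conjecture, which goes back to questions in \cite{GJS} and earlier work, is open; see \cite{DDZ,PS} for recent discussions. It is known for rotations with algebraic entries \cite{BG,BdS}, so in dimension three proximality can be omitted for laws on finitely many algebraic matrices.

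The link between the two problems is quantitative. Let $S$ be a compact neighbourhood of $O(d)$, and consider a law on $O(d)$ with spectral gap $\gamma\geq0$ on $L^2$ of the projective space. We prove that the radius of analyticity of each Lyapunov moment at this law lies between $c\gamma$ and $8\gamma$, where $c>0$ does not depend on the law. The upper bound is the main point: a single real function of $\mu$, such as the variance, detects the gap in the spherical harmonics of every even degree.

Some ingredients are familiar. Our positive results use Kato's perturbation theory \cite{Kato} as in \cite{CGLR}, with Sobolev spaces in place of H\"older spaces. Benoist and Quint \cite{BQreg} used Sobolev spaces near a compact subgroup to construct smooth stationary measures. Second-order expansions of Lyapunov exponents near random rotations, for perturbations of the maps, appear in the work of Dolgopyat and Krikorian \cite{DK} and Malicet \cite{Malicet}. Here we perturb the weights, and we continue the second-order term analytically in the law of the rotations until it meets a pole.

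We do not decide the spectral gap conjecture. For $d\geq4$ we also do not classify the strongly irreducible laws that are neither proximal nor conformal.

\section{Set-up and Statement of the Main Results}\label{sec:setup}

Throughout, $d\geq2$ and $S\subset GL(d,\R)$ is compact. Write $M(S)$ for the Banach space of complex measures on $S$ with the total variation norm $\|\mu\|=|\mu|(S)$. Let $M_1(S)$ be the affine subspace of measures of mass one, and $P(S)$ the set of probability measures. Points of the projective space $X=\mathbf P(\R^d)$ are represented by unit vectors, and $A\cdot x=Ax/\|Ax\|$. The rotation-invariant probability measure on $X$ is $m$, and $L^2_0$ is the space of functions of mean zero in $L^2=L^2(X,m)$.

\begin{definition}
A law $\mu\in P(S)$ is \emph{strongly irreducible} if its support preserves no finite union of proper non-zero subspaces. It is \emph{proximal} if some product of matrices in its support has an algebraically simple eigenvalue of strictly largest modulus. We write $P^*(S)$ for the set of laws with both properties.
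\end{definition}

Let $\lambda_\mu=\lambda_1(\mu)\geq\dots\geq\lambda_d(\mu)$ be the Lyapunov exponents. The asymptotic variance and the Lyapunov moment function are
\[ \sigma^2_\mu=\lim_{n\to\infty}\frac1n\E_\mu\big[(\ln\|A^n_\omega\|-n\lambda_\mu)^2\big],\qquad
\Lambda_\mu(q)=\lim_{n\to\infty}\frac1n\ln\E_\mu\big[\|A^n_\omega x\|^q\big], \]
whenever the limits exist and the second is independent of $x\in X$. Here $q$ is real. For $\mu\in P^*(S)$, the second limit exists for $q>0$ and for $q$ near $0$. The \emph{Lyapunov moments} are the derivatives $\Lambda^{(k)}_\mu(0)$, $k\geq1$. When $\mu$ has a unique stationary probability measure on $X$, we denote it by $\nu_\mu$.

A map on $P(S)$ is \emph{analytic at $\mu_0$} if it agrees near $\mu_0$ with a Fr\'echet holomorphic map on a neighbourhood of $\mu_0$ in $M_1(S)$. One may equally use $M(S)$, by composing with $\mu\mapsto\mu/\mu(S)$. Analyticity in $(q,\mu)$ is defined in the same way.

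\begin{definition}
A law $\mu_0$ is \emph{regular in $P(S)$} if the following hold.
\begin{enumerate}
\item The map $(q,\mu)\mapsto\Lambda_\mu(q)$ is defined near $(0,\mu_0)$ and analytic there. Consequently all Lyapunov moments are analytic at $\mu_0$.
\item For $\mu\in P(S)$ near $\mu_0$, we have $\Lambda_\mu'(0)=\lambda_\mu$ and $\Lambda_\mu''(0)=\sigma_\mu^2$.
\item The map $\mu\mapsto\nu_\mu\in\mathcal C^\alpha(X)^*$ is defined near $\mu_0$ and analytic there, for every small H\"older exponent $\alpha>0$.
\end{enumerate}
\end{definition}

The result whose hypotheses we examine is the following.

\begin{theorem}[{\cite[Theorem 2.6]{CGLR}}]\label{thm:CGLR}
Every $\mu_0\in P^*(S)$ is regular in $P(S)$.
\end{theorem}

Let $\cP_\mu f(x)=\int f(A\cdot x)\,d\mu(A)$, and write $\R_+=(0,\infty)$.

\begin{definition}
The \emph{spectral gap} of a law $\mu$ on $\R_+O(d)$ is
\[ \gamma(\mu)=\inf\big\{\|f-\cP_\mu f\|_2:\ f\in L^2_0,\ \|f\|_2=1\big\}\in[0,2]. \]
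A law is \emph{conformal} if, after conjugation by a fixed matrix, it is supported in $\R_+O(d)$. It then \emph{has a spectral gap} if $\gamma>0$ for the conjugated law.
\end{definition}

Having a spectral gap means that $I-\cP_\mu$ is bounded below on $L^2$ modulo constants, so it does not depend on the conjugation. For a rotation of the plane by a random angle $\theta$, we have $\gamma=\inf_{n\geq1}|1-\E e^{2in\theta}|$.

For a map $F$ on $P^*(S)$, the \emph{radius of analyticity} $R(F,\mu_0)$ is the supremum of those $r>0$ for which some holomorphic map on
\[ \mathcal B_r=\{\mu\in M_1(S):\|\mu-\mu_0\|<r\} \]
agrees with $F$ at all $\mu\in P^*(S)$ close enough to $\mu_0$. It is $0$ if there is no such $r$. Agreement is required only where Theorem \ref{thm:CGLR} applies, so upper bounds on $R$ do not depend on how $F$ is defined elsewhere.

\begin{theorem}\label{thm:radius}
Let $S$ be a compact neighbourhood of $O(d)$ in $GL(d,\R)$, and let $F$ be one of the maps
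\begin{enumerate}
\item $\mu\mapsto\Lambda_\mu^{(k)}(0)$, where $k\geq1$;
\item $\mu\mapsto\Lambda_\mu(q)$, where $q>0$ is not an even integer;
\item $\mu\mapsto\nu_\mu\in\mathcal C^\alpha(X)^*$, where $0<\alpha<1$.
\end{enumerate}
There is $c=c(S,F)>0$ such that, for every $\mu_0\in P(O(d))$,
\[ c\,\gamma(\mu_0)\leq R(F,\mu_0)\leq 8\,\gamma(\mu_0). \]
\end{theorem}

For even $q$, the number $e^{\Lambda_\mu(q)}$ is an eigenvalue of an operator on the finite-dimensional space of forms of degree $q$, which explains the exception in (2). Theorem \ref{thm:radius} leads to a classification of the regular laws with a single Lyapunov exponent. No irreducibility is assumed.

\begin{theorem}\label{thm:onepoint}
For a compactly supported law $\mu_0$ with $\lambda_1(\mu_0)=\lambda_d(\mu_0)$, the following are equivalent.
\begin{enumerate}
\item For every compact $S\supset\supp\mu_0$, the law $\mu_0$ is regular in $P(S)$.
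\item For every compact $S\supset\supp\mu_0$, the map $\mu\mapsto\lambda_\mu$ on $P(S)$ is analytic at $\mu_0$.
\item The law $\mu_0$ is conformal and has a spectral gap.
\end{enumerate}
\end{theorem}

A law is \emph{symmetric} if it is invariant under $A\mapsto A^{-1}$. For symmetric laws, finitely many additional matrices suffice to detect the absence of a gap.

\begin{theorem}\label{thm:finite}
Let $\mu_0\in P(O(d))$ be symmetric, with $\gamma(\mu_0)=0$. There is a finite set $W\subset SO(d)$ such that, for Lebesgue almost every matrix $B$ with $\det B>0$, the map $\mu\mapsto\lambda_\mu$ on $P(\supp\mu_0\cup W\cup\{B\})$ is not analytic at $\mu_0$.
\end{theorem}

A finite set $W\subset SO(3)$ has the \emph{spectral gap property} if there is no sequence of unit vectors $f_j\in L^2(\mathbb S^2)$ of mean zero such that $\|f_j\circ k-f_j\|_2\to0$ for every $k\in W$. The \emph{spectral gap conjecture} for $SO(3)$ asserts that every finite set generating a dense subgroup has this property.

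\begin{theorem}\label{thm:dimension}
\leavevmode
\begin{enumerate}
\item If $d=2$ or $d\geq4$, there are a finite set $S\subset GL(d,\R)$ and a strongly irreducible law $\mu_0\in P(S)$ at which $\mu\mapsto\lambda_\mu$ is not analytic.
\item If $d=3$, the following are equivalent.
\begin{enumerate}
\item For every compact $S$, every strongly irreducible law in $P(S)$ is regular in $P(S)$.
\item For every finite $S$, the map $\mu\mapsto\lambda_\mu$ is analytic at every strongly irreducible law in $P(S)$.
\item The spectral gap conjecture for $SO(3)$ holds.
\end{enumerate}
\item If $d=3$, a strongly irreducible law on finitely many matrices with algebraic entries is regular in $P(S)$ for every compact $S$ containing its support.
\end{enumerate}
\end{theorem}

For $d\leq3$, a strongly irreducible law is proximal or conformal (Lemma \ref{lem:lowdim}). In these dimensions Theorems \ref{thm:CGLR} and \ref{thm:onepoint} therefore characterise the strongly irreducible laws that are regular for all $S$.

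Section \ref{sec:prelim} collects the tools, and Section \ref{sec:positive} proves analyticity in the presence of a gap. In Section \ref{sec:radius} we recover the inverse of $I-\cP_\rho$ on each space of spherical harmonics from the second derivative of $F$ at $\rho$. This gives Theorem \ref{thm:radius}. The other three theorems are proved in Sections \ref{sec:onepoint}--\ref{sec:dimension}.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite[Chapter 1]{DX} for spherical harmonics. Let $Y_n$ be the space of complex spherical harmonics of degree $2n$, viewed as functions on $X$. Then $L^2=\bigoplus_{n\geq0}Y_n$ is an orthogonal decomposition for $\langle f,g\rangle=\int f\bar g\,dm$. Each $Y_n$ is finite-dimensional, has a basis of real functions, and is preserved by $\cP_\rho$ for all $\rho\in M(O(d))$. We write $\Haar$ for the Haar probability measure of $SO(d)$, so that $\cP_\Haar f=m(f)$.

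For an integer $s\geq0$, give the Sobolev space $H^s=H^s(X)$ the norm
\[ \|f\|_{H^s}^2=\sum_{n\geq0}(1+n)^{2s}\|f_n\|_2^2,\qquad f=\sum_{n\geq0} f_n,\quad f_n\in Y_n. \]
Then $\|f\|_\infty\leq C_d\|f\|_{H^d}$ and $\bigcap_sH^s=\mathcal C^\infty(X)$.

For $q\in\CC$ and $\mu\in M(S)$, the twisted Koopman operator is
\[ \cP_{q,\mu}f(x)=\int_S\|Ax\|^qf(A\cdot x)\,d\mu(A), \]
so $\cP_{0,\mu}=\cP_\mu$. Put
\[ \xi_A(x)=\ln\|Ax\|,\qquad \psi_{q,A}(x)=|\det A|^{-1}\|A^{-1}x\|^{-d-q}. \]
The Jacobian of $x\mapsto A\cdot x$ is $|\det A|\,\|Ax\|^{-d}$, and hence
\begin{equation}\label{eq:change}
\int_X\|Ax\|^qf(A\cdot x)\,dm(x)=\int_Xf\,\psi_{q,A}\,dm.
\end{equation}

\begin{lemma}\label{lem:operator}
For every integer $s\geq0$, the map $(q,\mu)\mapsto\cP_{q,\mu}\in\mathcal L(H^s)$ is holomorphic on $\CC\times M(S)$. Moreover $\|\cP_{q,\mu}\|\leq Ce^{C|q|}\|\mu\|$, with $C=C(S,s)$.
\end{lemma}

\begin{proof}
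Composition with $x\mapsto A\cdot x$ and multiplication by $\xi_A$ are bounded on $H^s$, uniformly for $A\in S$, and are strongly continuous in $A$. Expanding $\|Ax\|^q=e^{q\xi_A(x)}$ writes $\cP_{q,\mu}$ as a power series in $q$. Its $j$th coefficient is linear in $\mu$ and has norm at most $C^{j+1}\|\mu\|/j!$.
\end{proof}

We use Furstenberg's formula in the following form \cite{FK}: for every $\mu\in P(S)$ there is a $\mu$-stationary probability measure $\nu$ on $X$ with
\begin{equation}\label{eq:furstenberg}
\lambda_\mu=\int_S\nu(\xi_A)\,d\mu(A).
\end{equation}

Under $m$, the variable $y=x_1^2$ has density proportional to $y^{-1/2}(1-y)^{(d-3)/2}$ on $(0,1)$. Let $p_n$ be the orthogonal polynomial of degree $n$ for this density, with $p_n(1)=1$. For $\Psi\in\mathcal C^\infty[0,1]$ and $f\in Y_n$, the Funk--Hecke formula reads
\begin{equation}\label{eq:funk}
\int_X\Psi\big((x^{\mathsf T}x')^2\big)f(x')\,dm(x')=\widehat\Psi(n)f(x),\qquad
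\widehat\Psi(n)=\int_X\Psi(x_1^2)p_n(x_1^2)\,dm(x).
\end{equation}
Rodrigues' formula and $n$ integrations by parts give
\begin{equation}\label{eq:rodrigues}
\widehat\Psi(n)=c_{n,d}\int_0^1\Psi^{(n)}(y)\,y^{n-1/2}(1-y)^{n+(d-3)/2}\,dy,\qquad c_{n,d}\neq0.
\end{equation}
The boundary terms also vanish for $\Psi(y)=\ln y$, so \eqref{eq:rodrigues} holds for this function too. In particular, $\widehat\Psi(n)\neq0$ whenever $\Psi^{(n)}$ is real and has no zero in $(0,1)$.

\section{Analyticity in the Presence of a Spectral Gap}\label{sec:positive}

The next proposition follows the perturbation argument of \cite[Proposition 5.1]{CGLR}, keeping track of the constants. The eigenvalue is identified through positivity of its eigenfunction, so we need not show that it dominates the rest of the spectrum.

\begin{proposition}\label{prop:positive}
There is $c_d>0$ with the following property. Let $\mu_0\in P(S)$ be supported in $\R_+O(d)$, with $\gamma=\gamma(\mu_0)>0$. Let $U\subset\CC\times M(S)$ be the open set on which $\|\cP_{q,\mu}-\cP_{\mu_0}\|<c_d\gamma$, both on $L^2$ and on $H^d$. There are holomorphic maps $\ell:U\to\CC$ and $h:U\to H^d$ with
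\[ \cP_{q,\mu}h=\ell h,\qquad|\ell-1|<1,\qquad\|h-1\|_\infty\leq\tfrac12, \]
and $\ell=1$, $h=1$ whenever $\cP_{q,\mu}1=1$. Moreover, for $\mu\in P(S)$:
\begin{enumerate}
\item if $q$ is real and $(q,\mu)\in U$, then $\Lambda_\mu(q)=\ln\ell(q,\mu)$;
\item if $(0,\mu)\in U$, then $\Lambda_\mu'(0)=\lambda_\mu$ and $\Lambda''_\mu(0)=\sigma^2_\mu$;
\item if $(0,\mu)\in U$, then $\mu$ has a unique stationary measure $\nu_\mu$.
\end{enumerate}
The map $\mu\mapsto\nu_\mu$ extends holomorphically to $\{\mu:(0,\mu)\in U\}$, with values in $(L^2)^*$.
\end{proposition}

\begin{proof}
If $|z-1|\leq\gamma/2$ and $n\geq1$, then $z-\cP_{\mu_0}$ has an inverse of norm at most $2/\gamma$ on $Y_n$. On the circle $|z-1|=\gamma/2$ the same holds on $Y_0$, and hence on $L^2$ and on $H^d$. The Riesz projection of $\cP_{\mu_0}$ for this circle is $\Pi_0f=m(f)1$. If $c_d\leq1/4$, the Neumann series shows that
\[ \Pi_{q,\mu}=\frac1{2\pi i}\int_{|z-1|=\gamma/2}(z-\cP_{q,\mu})^{-1}\,dz \]
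is holomorphic on $U$ and that $\|\Pi_{q,\mu}-\Pi_0\|\leq4c_d$, on both spaces. Choose $c_d$ with $4c_d<1$ and $4c_dC_d\leq1/2$. Projections at distance less than one have equal rank, so $\Pi_{q,\mu}$ has rank one. Set $h=\Pi_{q,\mu}1$ and $\ell=m(\cP_{q,\mu}h)/m(h)$. The eigenvalue $\ell$ lies inside the circle, and the first assertions follow.

Let $\mu\in P(S)$, and write $h_q=h(q,\mu)$. Iterating the eigenvalue equation gives
\begin{equation}\label{eq:iterate}
\E_\mu\big[\|A^j_\omega x\|^q\,h_q(A^j_\omega\cdot x)\big]=\ell(q,\mu)^jh_q(x).
\end{equation}
For real $q$, both $\ell$ and $h_q$ are real, so $\ell>0$ and $\frac12\leq h_q\leq\frac32$. This proves (1).

For (2), note that $h_0=1$. Let $a=\Lambda'_\mu(0)$ and
\[ Z_j=\ln\|A^j_\omega x\|-ja+\partial_qh_q|_{q=0}(A^j_\omega\cdot x). \]
Multiply \eqref{eq:iterate} by $e^{-jaq}$ and differentiate once and twice at $q=0$. We obtain $\E_\mu Z_j=O(1)$ and $\E_\mu Z_j^2=j\Lambda''_\mu(0)+O(1)$, uniformly in $j$ and $x$. If $v$ is a unit vector with $\|Av\|=\|A\|$, then
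\begin{equation}\label{eq:normvector}
0\leq\ln\|A\|-\ln\|Ax\|\leq-\ln|v^{\mathsf T}x|.
\end{equation}
The right side has a finite $L^2(m)$ norm independent of $A$. If $x$ has law $m$ and is independent of $\omega$, then $Z_j-(\ln\|A^j_\omega\|-ja)$ is therefore bounded in mean square. This proves (2).

Finally, $\Pi_{0,\mu}$ projects onto the constants. Any stationary probability measure $\nu$ is a bounded functional on $H^d$ with $\nu\circ\cP_\mu=\nu$. Hence $\nu(f)=\nu(\Pi_{0,\mu}f)=m(\Pi_{0,\mu}f)$ for $f\in H^d$. This determines $\nu$, and $\mu\mapsto m\circ\Pi_{0,\mu}$ is the required extension.
\end{proof}

\begin{corollary}\label{cor:positive}
A conformal law $\mu_0\in P(S)$ with a spectral gap is regular in $P(S)$. Moreover, the lower bound in Theorem \ref{thm:radius} holds.
\end{corollary}

\begin{proof}
Conjugation leaves $\lambda_\mu$, $\sigma_\mu^2$ and $\Lambda_\mu$ unchanged, and moves $\nu_\mu$ by a fixed diffeomorphism. Restriction from $(L^2)^*$ to $\mathcal C^\alpha(X)^*$ is bounded. The first claim thus follows from Proposition \ref{prop:positive}.

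If $\mu_0\in P(O(d))$, then $\cP_{q,\mu}-\cP_{\mu_0}=\cP_{q,\mu-\mu_0}$ for all $q$. By Lemma \ref{lem:operator}, for every $Q>0$ there is $c=c(S,Q)>0$ such that
\begin{equation}\label{eq:product}
\{|q|<Q\}\times\{\|\mu-\mu_0\|<c\,\gamma(\mu_0)\}\subset U.
\end{equation}
This gives the lower bound.
\end{proof}

\section{Proof of Theorem \ref{thm:radius}}\label{sec:radius}

It remains to prove the upper bound. In cases (1) and (2), write $F(\mu)=\cD\Lambda_\mu$, where the linear functional $\cD$ is the $k$th derivative at $0$ or the evaluation at the given $q$. Case (3) will follow from case (1).

We first construct perturbations that excite a single space $Y_n$, $n\geq1$. Let $b>1$ and $D=\operatorname{diag}(b,1,\dots,1)$. Let $f,g\in Y_n$ be real, with $\|f\|_\infty,\|g\|_\infty<1$. Define $\pi_{f,g}$ to be the law of
\[ B=k_2Dk_1^{-1}, \]
where $k_1,k_2\in SO(d)$ are independent, with densities $1+f(k_1e_1)$ and $1+g(k_2e_1)$ with respect to $\Haar$. We have
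\begin{equation}\label{eq:separate}
\|Bx\|^2=1+(b^2-1)(x^{\mathsf T}k_1e_1)^2,\qquad
\|B^{-1}x\|^2=1+(b^{-2}-1)(x^{\mathsf T}k_2e_1)^2.
\end{equation}
Let $u_n(q)$ and $v_n(q)$ be the coefficients $\widehat\Psi(n)$ of the respective functions
\begin{equation}\label{eq:twofunctions}
\Psi(y)=\big(1+(b^2-1)y\big)^{q/2},\qquad
\Psi(y)=b^{-1}\big(1+(b^{-2}-1)y\big)^{-(d+q)/2}.
\end{equation}
By \eqref{eq:funk} and \eqref{eq:separate},
\begin{equation}\label{eq:averages}
\begin{aligned}
\int\|Bx\|^q\,d\pi_{f,g}(B)&=u_0(q)+u_n(q)f(x),\\
\int\psi_{q,B}(x)\,d\pi_{f,g}(B)&=v_0(q)+v_n(q)g(x).
\end{aligned}
\end{equation}

The support of $\pi_{f,g}$ is $SO(d)\,D\,SO(d)$, which lies in $S$ when $b$ is close to $1$. It contains the proximal matrix $D$ and generates a group containing $SO(d)$. For such $b$, it follows that $(1-t)\rho+t\pi_{f,g}\in P^*(S)$ whenever $\rho\in P(O(d))$ and $0<t<1$.

If $I-\cP_\rho$ is invertible on each $Y_n$, $n\geq1$, let $G_\rho$ act as its inverse on these spaces and as zero on the constants.

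\begin{lemma}\label{lem:second}
Let $\rho\in P(O(d))$ have $\gamma(\rho)>0$. The function $t\mapsto F((1-t)\rho+t\pi_{f,g})$ extends holomorphically to a neighbourhood of $0$, and its coefficient of $t^2$ is
\[ \cD(u_nv_n)\,\langle G_\rho f,g\rangle-\tfrac12\cD\big((u_0-1)^2\big). \]
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:positive} and \eqref{eq:product} at $\rho$. The twisted operator is $\cP_\rho+t\cV$, where $\cV=\cP_{q,\pi_{f,g}}-\cP_\rho$. Rescale its eigenfunction to have mean one, and write it as $h=1+tw+O(t^2)$, with $m(w)=0$. Since $m\circ\cP_\rho=m$,
\[ \ell=1+t\,m(\cV h)=1+t\,m(\cV1)+t^2m(\cV w)+O(t^3). \]
By \eqref{eq:averages}, $\cV1=u_0-1+u_nf$. The terms of first order in the eigenvalue equation give $(I-\cP_\rho)w=u_nf$, so $w=u_nG_\rho f$. Then \eqref{eq:change} and \eqref{eq:averages} give $m(\cV w)=u_nv_n\langle G_\rho f,g\rangle$. Thus
\[ \ln\ell=t(u_0-1)+t^2\Big(u_nv_n\langle G_\rho f,g\rangle-\tfrac12(u_0-1)^2\Big)+O(t^3). \]
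As $\ln\ell$ is jointly holomorphic in $(q,t)$, we may apply $\cD$ to each coefficient.
\end{proof}

\begin{lemma}\label{lem:nonzero}
For each $n\geq1$, we have $\cD(u_nv_n)\neq0$ for all $b>1$ outside a countable set.
\end{lemma}

\begin{proof}
Suppose that $\cD$ is evaluation at $q>0$, with $q$ not an even integer. The $n$th derivatives of both functions in \eqref{eq:twofunctions} have no zero in $(0,1)$, so \eqref{eq:rodrigues} proves the claim for every $b>1$.

Now let $\cD$ be the $k$th derivative at $0$. Since $\cD(u_nv_n)$ is real-analytic in $b$, it suffices to show that it is non-zero for large $b$. By \eqref{eq:change},
\begin{align*}
b^{-q}u_n(q)&=\int_X(\|Dx\|/b)^q\,p_n(x_1^2)\,dm(x),\\
b^{-q}v_n(q)&=\int_X(\|Dx\|/b)^q\,p_n\big((D\cdot x)_1^2\big)\,dm(x).
\end{align*}
Here $|x_1|\leq\|Dx\|/b\leq1$. As $b\to\infty$, we have $\|Dx\|/b\to|x_1|$ and $(D\cdot x)_1^2\to1$ almost everywhere. The function $|x_1|^{-1/2}$ is integrable. By dominated convergence and Vitali's theorem,
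\[ w_b(q):=b^{-2q}u_n(q)v_n(q)\longrightarrow w_\infty(q):=\int_X|x_1|^qp_n(x_1^2)\,dm\int_X|x_1|^q\,dm, \]
locally uniformly on $|q|<1/2$. Orthogonality gives $w_b(0)=0$ for every $b$. Also $w_\infty'(0)=\int\ln|x_1|\,p_n(x_1^2)\,dm\neq0$, by \eqref{eq:rodrigues}. Leibniz's rule now yields
\[ \cD(u_nv_n)=\sum_{j=1}^k\binom kj(2\ln b)^{k-j}w_b^{(j)}(0)=k(2\ln b)^{k-1}\big(w_\infty'(0)+o(1)\big). \qedhere \]
\end{proof}

The operator $\cP_{\mu_0}$ need not be normal, so a small gap does not by itself provide an eigenvalue near $1$. The next lemma creates the eigenvalue $1$ by a perturbation whose total variation does not depend on the degree $n$.

\begin{lemma}\label{lem:singular}
Let $\mu_0\in P(O(d))$ and $\varepsilon>\gamma(\mu_0)$. There are $n\geq1$ and $\rho\in M_1(O(d))$ such that $\|\rho-\mu_0\|\leq8\varepsilon$ and $I-\cP_\rho$ is not invertible on $Y_n$.
\end{lemma}

\begin{proof}
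The spaces $Y_n$ are orthogonal and invariant, so $I-\cP_{\mu_0}$ has a singular value smaller than $\varepsilon$ on some $Y_n$, $n\geq1$. On this space let $L=(1+\varepsilon)I-\cP_{\mu_0}$. Its least singular value $s$ lies in $[\varepsilon,2\varepsilon]$.

Let $\check\mu_0$ be the image of $\mu_0$ under inversion, so that $\cP_{\check\mu_0}=\cP_{\mu_0}^*$. The probability measure
\[ \zeta=\sum_{j\geq0}\varepsilon(1+\varepsilon)^{-j-1}\check\mu_0^{*j} \]
satisfies $\cP_\zeta=\varepsilon(L^*)^{-1}$ on $Y_n$. Put $\tau=s^2/\varepsilon\in[\varepsilon,4\varepsilon]$ and
\[ \rho=\mu_0-\varepsilon\delta_I+\tau\zeta-(\tau-\varepsilon)\Haar. \]
Then $\rho$ has mass one and $\|\rho-\mu_0\|\leq2\tau\leq8\varepsilon$. On $Y_n$,
\[ I-\cP_\rho=L-s^2(L^*)^{-1}=(L^*)^{-1}(L^*L-s^2I), \]
which is not invertible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
Consider cases (1) and (2). Let $\widetilde F$ be holomorphic on $\mathcal B_r$ and agree with $F$ on $P^*(S)$ near $\mu_0$. Put $\mathcal O=\mathcal B_r\cap M_1(O(d))$. We claim that $I-\cP_\rho$ is invertible on $Y_n$ for all $\rho\in\mathcal O$ and all $n\geq1$. By Lemma \ref{lem:singular}, this forces $r\leq8\gamma(\mu_0)$.

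Fix $n$. By Lemma \ref{lem:nonzero}, choose $b>1$ with $SO(d)\,D\,SO(d)\subset S$ and $\cD(u_nv_n)\neq0$. Choose a basis of $Y_n$ consisting of real functions of supremum norm less than one. Define a holomorphic map $\widetilde G:\mathcal O\to\mathcal L(Y_n)$ by requiring, for $f,g$ in this basis, that
\[ \cD(u_nv_n)\,\langle\widetilde G(\rho)f,g\rangle=\frac12\frac{d^2}{dt^2}\Big|_{t=0}\widetilde F\big((1-t)\rho+t\pi_{f,g}\big)+\frac12\cD\big((u_0-1)^2\big). \]
Suppose that $\rho\in P(O(d))$ is close to $\mu_0$ and $\gamma(\rho)>0$. For small $t>0$, the maps $\widetilde F$ and $F$ agree at $(1-t)\rho+t\pi_{f,g}$. Lemma \ref{lem:second} then gives $\widetilde G(\rho)=G_\rho$ on $Y_n$, that is,
\begin{equation}\label{eq:inverse}
(I-\cP_\rho)\,\widetilde G(\rho)=I\quad\text{on }Y_n.
\end{equation}

We extend \eqref{eq:inverse} to an arbitrary $\rho\in\mathcal O$. By the Jordan decomposition, $\rho$ is a complex affine combination of four laws $\rho_1,\dots,\rho_4\in P(O(d))$. Put $\rho_5=\Haar$ and
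\[ \rho(z)=\mu_0+\sum_{i=1}^5z_i(\rho_i-\mu_0),\qquad z\in\CC^5. \]
The set of $z$ with $\rho(z)\in\mathcal O$ is open and convex, and $\rho(z)=\rho$ at one of its points. If all $z_i$ are small and positive, then $\rho(z)$ is a probability measure with $\gamma(\rho(z))\geq z_5>0$, so it satisfies \eqref{eq:inverse}. These $z$ form a non-empty open subset of $\R^5$. The identity theorem gives \eqref{eq:inverse} at $\rho$, which proves the claim.

In case (3), let $\widetilde\nu$ be a holomorphic extension of $\mu\mapsto\nu_\mu$ to $\mathcal B_r$. The map $\mu\mapsto\int\xi_A\,d\mu(A)$ is bounded and linear from $M(S)$ to $\mathcal C^\alpha(X)$. By \eqref{eq:furstenberg}, pairing it with $\widetilde\nu_\mu$ gives a holomorphic extension of $\lambda_\mu=\Lambda_\mu'(0)$ to $\mathcal B_r$. Case (1) then gives $r\leq8\gamma(\mu_0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:onepoint}}\label{sec:onepoint}

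A Haar-distributed rotation erases the memory of the projective chain. This gives a renewal series for the exponent, of the kind known for products containing a singular matrix \cite{Pincus}. Put $\Phi(A)=m(\xi_A)$.

\begin{lemma}\label{lem:renewal}
Let $\mu_0$ be a compactly supported law and $\mu_t=(1-t)\mu_0+t\,\Haar$, with $0<t<1$. Then
\[ \lambda_{\mu_t}=t^2\sum_{j\geq0}(1-t)^j\int\Phi\,d\mu_0^{*j}. \]
\end{lemma}

\begin{proof}
A stationary measure satisfies $\nu=(1-t)\mu_0*\nu+tm$, so it equals $\sum_{j\geq0}t(1-t)^j\mu_0^{*j}*m$. Let $a_j=\int\Phi\,d\mu_0^{*j}$, so that $a_0=0$ and $a_j=O(j)$. By \eqref{eq:furstenberg} and the identity $\xi_A(A'\cdot x)=\xi_{AA'}(x)-\xi_{A'}(x)$,
\[ \lambda_{\mu_t}=t\sum_{j\geq0}(1-t)^{j+1}(a_{j+1}-a_j). \]
Summation by parts completes the proof.
\end{proof}

\begin{example}
Let $\theta/\pi$ be irrational, and let $\mu_0$ be the point mass at
\[ A=\begin{pmatrix}\cos\theta&-2\sin\theta\\ \frac12\sin\theta&\cos\theta\end{pmatrix}. \]
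This law is strongly irreducible. On $SL(2,\R)$ we have $\Phi(B)=\ln\frac{\|B\|+\|B\|^{-1}}2$; see \cite{AB}. Hence
\[ \Phi(A^j)=\tfrac12\ln\big(1+\tfrac9{16}\sin^2j\theta\big)=\ln\tfrac98+\ln\big|1-\tfrac19e^{2ij\theta}\big|, \]
and Lemma \ref{lem:renewal} gives
\[ \lambda_{\mu_t}=t\ln\frac98-t^2\sum_{n\in\mathbb Z\setminus\{0\}}\frac{9^{-|n|}}{2|n|\big(1-(1-t)e^{2in\theta}\big)}. \]
The series is holomorphic in the disc $|t-1|<1$. It is unbounded along the radius ending at each point $1-e^{-2in\theta}$, $n\neq0$. These points are dense in the circle $|t-1|=1$, which is therefore a natural boundary passing through $t=0$.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:onepoint}]
Corollary \ref{cor:positive} shows that (3) implies (1), and (1) clearly implies (2). Assume (2), and let $\bar\mu_0$ be the image of $\mu_0$ under $A\mapsto\bar A=|\det A|^{-1/d}A$.

We first show that $\mu_0$ is conformal. All exponents are equal, so $\lambda_{\mu_0}=\frac1d\int\ln|\det A|\,d\mu_0$. Lemma \ref{lem:renewal} becomes
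\[ \lambda_{\mu_t}=(1-t)\lambda_{\mu_0}+t\int\Phi\,d\zeta_t,\qquad\zeta_t=\sum_{j\geq0}t(1-t)^j\bar\mu_0^{*j}. \]
By (2), $\lambda_{\mu_t}=\lambda_{\mu_0}+O(t)$. Together with \eqref{eq:normvector}, this shows that $\int\ln\|A\|\,d\zeta_t$ stays bounded as $t\to0$. On the group $\{|\det A|=1\}$, the function $\ln\|A\|$ is non-negative and has compact sublevel sets. Thus $\zeta_t$ converges weakly, along a sequence $t\to0$, to a probability measure $\zeta$. Since $\zeta_t=t\delta_I+(1-t)\bar\mu_0*\zeta_t$, we have $\bar\mu_0*\zeta=\zeta$.

A classical maximum principle now applies. Take a continuous, compactly supported function $\chi\geq0$ on this group with $\zeta(\chi)>0$, and put $w(A)=\int\chi(AB)\,d\zeta(B)$. Then $w$ is continuous, is not identically zero, and vanishes at infinity. Moreover $w(A)=\int w(AA')\,d\bar\mu_0(A')$. The non-empty compact set $K$ on which $w$ is maximal therefore satisfies $KA'\subset K$ for all $A'\in\supp\bar\mu_0$. So the semigroup generated by $\supp\bar\mu_0$ lies in $K^{-1}K$. Its closure is a compact group and preserves an inner product. Hence $\mu_0$ is conformal.

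After conjugation, $\supp\mu_0\subset J\cdot O(d)$ for a compact interval $J\subset\R_+$ containing $1$. It remains to remove the scalar factors. Let $S_0$ be a compact neighbourhood of $O(d)$. For $B\in O(d)$, let $\vartheta_B\in P(J)$ be a Borel version of the conditional law of $|\det A|^{1/d}$ given $\bar A=B$, where $A$ has law $\mu_0$. For the other $B\in S_0$, put $\vartheta_B=\delta_1$. For $\mu\in M(S_0)$, let $T\mu\in M(J\cdot S_0)$ be the image of $d\vartheta_B(a)\,d\mu(B)$ under $(a,B)\mapsto aB$. The map $T$ is bounded and linear, preserves mass and positivity, and sends $\bar\mu_0$ to $\mu_0$. For $\mu\in P(S_0)$,
\[ \lambda_{T\mu}=\lambda_\mu+\iint\ln a\,d\vartheta_B(a)\,d\mu(B). \]
By (2), the map $\mu\mapsto\lambda_\mu$ on $P(S_0)$ is therefore analytic at $\bar\mu_0$. Theorem \ref{thm:radius} gives $\gamma(\mu_0)=\gamma(\bar\mu_0)>0$.
\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{sec:finite}

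With finitely many additional matrices we cannot use the laws $\pi_{f,g}$ as perturbations, and we must rule out cancellation between different degrees. We do so by writing the second derivative of $\lambda_\mu$ as the Stieltjes transform of an atomic measure.

Let $\mu_0$ be as in the theorem. By symmetry, $L_0=I-\cP_{\mu_0}$ is self-adjoint and non-negative.

\begin{lemma}\label{lem:kappa}
There are a finitely supported symmetric law $\kappa$ on $SO(d)$ and $c>0$ such that $L_1=I-\cP_\kappa$ satisfies $L_1\geq cn^{-2}$ on $Y_n$ for all $n\geq1$, and
\[ \inf_{n\geq1}\ \inf_{f\in Y_n\setminus\{0\}}\frac{\langle L_0f,f\rangle}{\langle L_1f,f\rangle}=0. \]
\end{lemma}

\begin{proof}
Let $\beta=2\pi\sqrt2$, and let $\kappa_0$ be uniform on the rotations by $\pm\beta$ in the coordinate planes. On $Y_n$, the generators $\partial_{ij}=x_i\partial_j-x_j\partial_i$ are skew-adjoint. Their eigenvalues have the form $\sqrt{-1}\,l$, with $l\in\mathbb Z$ and $|l|\leq2n$. Moreover $-\sum_{i<j}\partial_{ij}^2=2n(2n+d-2)$. Since $\sqrt2$ is badly approximable, there is $c_0>0$ such that
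\[ 1-\cos l\beta\geq c_0l^{-2}\geq c_0(2n)^{-4}l^2,\qquad0<|l|\leq2n. \]
The outer inequality also holds for $l=0$. Averaging over the planes gives $I-\cP_{\kappa_0}\geq c_0\binom d2^{-1}(2n)^{-2}$ on $Y_n$.

As $\gamma(\mu_0)=0$, there are unit vectors $f_j\in Y_{n_j}$, $n_j\geq1$, with $\langle L_0f_j,f_j\rangle\to0$. The functions
\[ \varepsilon_j(k)=1-\operatorname{Re}\langle f_j\circ k,f_j\rangle \]
take values in $[0,2]$ and have Haar mean $1$. By Fatou's lemma applied to $2-\varepsilon_j$, there is $k\in SO(d)$ with $\limsup_j\varepsilon_j(k)\geq1$. Take $\kappa=\frac12\kappa_0+\frac14(\delta_k+\delta_{k^{-1}})$. Then $L_1\geq\frac12(I-\cP_{\kappa_0})$ and $\langle L_1f_j,f_j\rangle\geq\frac12\varepsilon_j(k)$.
\end{proof}

Let $M$ act as $L_1^{-1/2}$ on each $Y_n$, $n\geq1$, and as zero on the constants. By Lemma \ref{lem:kappa}, it is bounded from $H^1$ to $L^2_0$. The operator $N=ML_0M$ is self-adjoint and non-negative on each $Y_n$, $n\geq1$. Let $\Sigma\subset[0,\infty)$ be the countable set of its eigenvalues on these spaces. Lemma \ref{lem:kappa} gives
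\begin{equation}\label{eq:inf}
\inf\Sigma=0.
\end{equation}
For $s\in\Sigma$, let $E_s$ be the orthogonal projection of $L^2_0$ onto the closed span of the corresponding eigenvectors. Define
\[ c_s(B)=\langle E_sM\xi_B,M\psi_{0,B}\rangle,\qquad J_B(z)=\sum_{s\in\Sigma}\frac{c_s(B)}{z+s}. \]
The Cauchy--Schwarz inequality gives $\sum_s|c_s(B)|\leq\|M\xi_B\|_2\|M\psi_{0,B}\|_2<\infty$. Hence $J_B$ is holomorphic on $\CC\setminus(-\infty,0]$.

\begin{lemma}\label{lem:expansion}
Let $\rho_z=(\mu_0+z\kappa)/(1+z)$ and $\mu_{z,t}=(1-t)\rho_z+t\delta_B$. For fixed $z>0$ and $B\in GL(d,\R)$, as $t\downarrow0$,
\[ \lambda_{\mu_{z,t}}=t\,m(\xi_B)+t^2(1+z)J_B(z)+O(t^3). \]
\end{lemma}

\begin{proof}
On each $Y_n$, $n\geq1$,
\[ G:=G_{\rho_z}=(1+z)(L_0+zL_1)^{-1}=(1+z)M(N+z)^{-1}M \]
has norm $O(n^2)$. So $G$ preserves $\mathcal C^\infty(X)$, as does $\cV=\cP_{\delta_B}-\cP_{\rho_z}$. Let $\nu$ be a $\mu_{z,t}$-stationary measure satisfying \eqref{eq:furstenberg}. For smooth $f$, stationarity tested on $Gf$ gives $\nu(f)=m(f)+t\,\nu(\cV Gf)$. Using this twice,
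\[ \lambda_{\mu_{z,t}}=t\,\nu(\xi_B)=t\,m(\xi_B)+t^2m(\cV G\xi_B)+t^3\nu\big((\cV G)^2\xi_B\big). \]
The function $(\cV G)^2\xi_B$ is bounded and does not depend on $t$. By \eqref{eq:change}, $m(\cV G\xi_B)=\langle G\xi_B,\psi_{0,B}\rangle=(1+z)J_B(z)$.
\end{proof}

\begin{lemma}\label{lem:generic}
For almost every $B$ with $\det B>0$, we have $c_s(B)\neq0$ for all $s\in\Sigma$.
\end{lemma}

\begin{proof}
By the holomorphic functional calculus in the Banach algebra $\mathcal C^1(X)\subset H^1$, the maps $B\mapsto\xi_B$ and $B\mapsto\psi_{0,B}$ are real-analytic. So each $c_s$ is real-analytic on the connected set $\{\det B>0\}$. As $\Sigma$ is countable, it suffices to show that no $c_s$ vanishes identically there.

Choose $n\geq1$ such that $E_s$ is non-zero on $Y_n$. Since $M$ is invertible on $Y_n$, there are real $f,g\in Y_n$, of supremum norm less than one, with $\langle E_sMf,Mg\rangle\neq0$. Under $\pi_{f,g}$, the functions $\xi_B$ and $\psi_{0,B}$ are independent, by \eqref{eq:separate}. By \eqref{eq:averages}, their means are $u_n'(0)f$ and $v_n(0)g$, up to additive constants. Therefore
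\[ \int c_s\,d\pi_{f,g}=u_n'(0)v_n(0)\,\langle E_sMf,Mg\rangle. \]
Since $u_n(0)=0$, the first factor is $(u_nv_n)'(0)$. It is non-zero for a suitable $b$, by Lemma \ref{lem:nonzero}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Take $W=\supp\kappa$ and $B$ as in Lemma \ref{lem:generic}. Suppose that $\mu\mapsto\lambda_\mu$ is analytic at $\mu_0$. Then, for some $r\in(0,1)$, the function $(z,t)\mapsto\lambda_{\mu_{z,t}}$ on $(0,r)^2$ extends holomorphically to $|z|,|t|<r$. By Lemma \ref{lem:expansion}, the restriction of $J_B$ to $(0,r)$ extends holomorphically to $|z|<r$. The extension agrees with $J_B$ on the whole disc slit along $(-r,0]$.

By \eqref{eq:inf}, there is $s\in\Sigma$ with $s<r$. Dominated convergence gives
\[ c_s(B)=\lim_{y\downarrow0}iy\,J_B(-s+iy). \]
The limit is zero, since the extension is bounded near $-s$. This contradicts the choice of $B$.
\end{proof}

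\section{Proof of Theorem \ref{thm:dimension}}\label{sec:dimension}

We use the classification of the closed subgroups of $SO(3)$. A proper closed subgroup either preserves a line or is one of the three polyhedral groups, whose elements have order at most $5$. Two consequences follow. First, a law on $SO(3)$ is strongly irreducible exactly when its support generates a dense subgroup. Second, two rotations with distinct axes and angles in $(0,2\pi/5)$ generate a dense subgroup.

\begin{proof}[Proof of Theorem \ref{thm:dimension} (1)]
Let $d=2$. Let $R_\theta$ be the rotation by $\theta$, with $\theta/\pi$ irrational, and put $\tau_0=\frac12(\delta_{R_\theta}+\delta_{R_{-\theta}})$. This law is symmetric and strongly irreducible, and $\gamma(\tau_0)=\inf_{n\geq1}(1-\cos2n\theta)=0$. Theorem \ref{thm:finite} gives a finite set $S_2$ such that $\tau\mapsto\lambda_\tau$ on $P(S_2)$ is not analytic at $\tau_0$.

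Let $d=2p$ with $p\geq2$. Let $\mu'$ be uniform on the set consisting of $I$ and the elementary matrices $I+e_ie_j^{\mathsf T}\in SL(p,\R)$, $i\neq j$. For $\tau\in M(S_2)$, let $T\tau$ be the image of $\mu'\times\tau$ under the Kronecker product. The map $T$ is linear and takes values in $M(S)$ for a finite set $S\subset GL(d,\R)$. Since $\|A\otimes B\|=\|A\|\,\|B\|$, we have $\lambda_{T\tau}=\lambda_{\mu'}+\lambda_\tau$ for $\tau\in P(S_2)$. So the exponent is not analytic at $\mu_0=T\tau_0$.

To see that $\mu_0$ is strongly irreducible, suppose that its support preserves a finite union of non-zero subspaces. The group it generates permutes the maximal subspaces in this union. Each of them is thus invariant under a positive power of $I\otimes R_\theta$ and of every $(I+e_ie_j^{\mathsf T})\otimes I$. It is then invariant under $I\otimes R_{\pi/2}$ and all $e_ie_j^{\mathsf T}\otimes I$, $i\neq j$. These generate the algebra of all complex matrices on $\R^p\otimes\R^2\cong\CC^p$, so the subspace is $\R^d$.

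Let $d=2p+1$ with $p\geq2$. The group $SO(3)$ acts orthogonally and irreducibly on the $d$-dimensional space of real spherical harmonics of degree $p$ on $\mathbb S^2$. Let $\mu_0$ be the image of a finitely supported symmetric law generating a dense subgroup. It is strongly irreducible, because $SO(3)$ is connected. The orbits in $X$ have dimension at most $3<d-1$. The distance to an orbit is therefore a non-constant continuous invariant function, and $\gamma(\mu_0)=0$. Theorem \ref{thm:finite} applies again.
\end{proof}

For dimension three we need two lemmas. The first is a standard consequence of a theorem of Goldsheid and Margulis \cite{GM}; see also \cite[Chapter 6]{BQ}. That theorem states that a strongly irreducible subsemigroup of $GL(d,\R)$ contains a proximal matrix if its Zariski closure, which is a group, contains one.

\begin{lemma}\label{lem:lowdim}
If $d\leq3$, a strongly irreducible law is proximal or conformal.
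\end{lemma}

\begin{proof}
Rescale the matrices to have determinant $\pm1$. Let $\Gamma$ be the semigroup they generate, and $G$ its Zariski closure. If $\Gamma$ is bounded, its closure is a compact group and the law is conformal.

Otherwise, choose $A_j\in\Gamma$ with $\|A_j\|\to\infty$. The ratio of the extreme singular values tends to infinity, and there are at most three singular values. After passing to a subsequence, and replacing $A_j$ by $A_j^{-1}\in G$ if necessary, $A_j/\|A_j\|$ thus converges to a matrix $Q$ of rank one. By irreducibility, some $A\in G$ maps the image of $Q$ outside its kernel. Then $AQ$ has a simple non-zero eigenvalue, so $AA_j\in G$ is proximal for large $j$. Hence $\Gamma$ contains a proximal matrix.
\end{proof}

The second lemma compares the projective plane with the sphere, and general laws with finite sets.

\begin{lemma}\label{lem:sphere}
\leavevmode
\begin{enumerate}
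\item If a finite set $W\subset SO(3)$ lacks the spectral gap property, then the uniform law $\rho$ on $W\cup W^{-1}$ has $\gamma(\rho)=0$.
\item If $\rho\in P(SO(3))$ is strongly irreducible and $\gamma(\rho)=0$, then some pair of rotations generates a dense subgroup and lacks the spectral gap property.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $f$ in $L^2(\mathbb S^2)$,
\begin{equation}\label{eq:dirichlet}
\int\|f\circ k-f\|_2^2\,d\rho(k)=2\operatorname{Re}\Big\langle f-\int f\circ k\,d\rho(k),\,f\Big\rangle.
\end{equation}

(1) Let $V_l$ be the space of spherical harmonics of degree $l$ on $\mathbb S^2$. The quadratic form \eqref{eq:dirichlet} splits over these spaces. We can thus find unit vectors $f_j\in V_{l_j}$, $l_j\geq1$, with $\|f_j\circ k-f_j\|_2\to0$ for $k\in W$. The tensors $f_j\otimes f_j$ are almost invariant in the same sense.

By the Clebsch--Gordan formula, the symmetric square of $V_l$ is unitarily equivalent to $V_0\oplus V_2\oplus\dots\oplus V_{2l}=Y_0\oplus\dots\oplus Y_l$. Its invariant line is spanned by the unit vector $(2l+1)^{-1/2}\sum_ig_i\otimes g_i$, where $(g_i)$ is a real orthonormal basis of $V_l$. The component of $f_j\otimes f_j$ on this line has norm at most $3^{-1/2}$. Removing it gives almost invariant vectors in $L^2_0$ of norm at least $\sqrt{2/3}$. Hence $\gamma(\rho)=0$.

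(2) Choose unit vectors $f_j\in L^2_0\subset L^2(\mathbb S^2)$ with $\|f_j-\cP_\rho f_j\|_2\to0$. By \eqref{eq:dirichlet}, after passing to a subsequence, $\|f_j\circ k-f_j\|_2\to0$ for $\rho$-almost every $k$. The set of all $k\in SO(3)$ with this property is a subgroup. Its closure contains $\supp\rho$, so it is dense. It therefore contains two rotations with distinct axes and angles in $(0,2\pi/5)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimension} (2) and (3)]
Clearly (a) implies (b). If (c) fails, Lemma \ref{lem:sphere} (1) gives a finitely supported, symmetric, strongly irreducible law on $SO(3)$ with $\gamma=0$. By Theorem \ref{thm:finite}, (b) fails as well.

Now let $\mu_0\in P(S)$ be strongly irreducible. If it is proximal, it is regular by Theorem \ref{thm:CGLR}. Otherwise it is conformal, by Lemma \ref{lem:lowdim}. After conjugation, the law $\rho$ of $(\det A)^{-1/3}A$, with the real cube root, is then a strongly irreducible law on $SO(3)$, and $\gamma(\mu_0)=\gamma(\rho)$. If (c) holds, Lemma \ref{lem:sphere} (2) gives $\gamma(\rho)>0$. So $\mu_0$ is regular by Corollary \ref{cor:positive}, and (c) implies (a).

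For (3), it is again enough to treat the conformal case. The quadratic forms preserved by the matrices $(\det A)^{-1/3}A$ are the solutions of a linear system with real algebraic coefficients. One solution is positive definite, and the algebraic solutions are dense, so some algebraic solution is positive definite. The Gram--Schmidt process then gives a conjugation with algebraic entries. Thus $\supp\rho$ is a finite set of rotations with algebraic entries that generates a dense subgroup of $SO(3)$. Every such set has the spectral gap property, by the theorem of Bourgain and Gamburd \cite{BG} in the form given by Benoist and de Saxc\'e \cite{BdS}. By \eqref{eq:dirichlet}, $\gamma(\rho)>0$, and Corollary \ref{cor:positive} applies.
\end{proof}

\end{document}
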